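\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Diffusion Quasi-Monte Carlo,\\ Uniformly in Dimension and Step Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Yu showed that importance sampling through an Euler-discretized probability flow ODE, driven by a scrambled net of $N$ points, has root-mean-square error $O(N^{-1+\varepsilon})$. They left open how the constant depends on the dimension $d$ and the step count $n$. Under their smoothness hypotheses we obtain a constant that is explicit in $d$ and free of $n$, while allowing integrable time singularities and Runge--Kutta steps.

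Our main result concerns local analytic vector fields, such as bounded convolutional networks. On a one-dimensional lattice, or at weak coupling on any graph of bounded degree, suitable scrambled nets give the error bound $Ce^{Cd\eta}N^{-1+\varepsilon}$, where $\eta$ is the score mismatch per coordinate. Without importance weights, a spatial average has standard deviation at most $Cd^{-1/2}N^{-1+\varepsilon}$. The constant $C$ depends on neither $d$ nor $n$, and all coordinates may be equally important. For strongly coupled fields on a planar grid we prove that such bounds fail. There the unweighted estimator retains a uniform exponent above $1/2$, but the best such exponent can be arbitrarily close to $1/2$.
\end{abstract}

\section{Introduction}

Many computations in statistics and scientific machine learning reduce to an expectation
\[
\mu=\int_{\R^d}f(x)\pi(x)\,dx
\]
under a complicated density $\pi$. Monte Carlo (MC) has root-mean-square error (RMSE) of order $N^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) can reach $O(N^{-1+\varepsilon})$ once the integral has been moved to the unit cube, provided the new integrand grows slowly at the boundary \cite{Owen06}. In fixed dimension, the relation between this growth and the exponent has been studied in detail, including the gains from heavy-tailed proposals \cite{YLiu,OWH}.

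Generative models offer a learned change of variables. Their use with RQMC was analyzed for triangular maps by Liu \cite{SLiu} and for flow matching by Zeng and Chen \cite{ZC}. Chen and Yu \cite{CY} treated the probability flow ODE of a diffusion model \cite{Song}. Their Theorem~5.7 gives the rate $O(N^{-1+\varepsilon})$ for an importance sampling (IS) estimator with Euler steps, when the vector field and its derivatives up to order $d+1$ are bounded.

That theorem fixes the dimension and the number of steps, and its proof enlarges the constant at every step. The accompanying experiments use up to $2{,}000$ steps and up to $40{,}960$ dimensions. Chen and Yu list the dependence on both parameters as open, along with time singularities and higher-order integrators.

Existing tractability results do not settle this question. The dimension-independent bounds for Gaussian integrals in \cite{GKNSSS,POH} rely on summable importance of the coordinates, whereas the pixels of an image all play the same role. Finite-order weights \cite{SWW} allow equally important coordinates, but the interaction order of a discretized flow grows with the step count.

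We therefore ask: \emph{when does the rate $N^{-1+\varepsilon}$ hold uniformly in the dimension and the step count?} We study this for local vector fields, a structure that has been used to reduce the statistical error of score estimation \cite{GLMRT}. The answer depends on the geometry of the interactions. We replace the boundary growth condition by a \emph{cluster condition}, which requires each ANOVA component to decay exponentially in the size of the smallest connected set containing its variables.

Several of our tools are borrowed. The nets come from a component-by-component search, as in \cite{BD}, randomized as in \cite{DGS}. The propagation estimate is of Lieb--Robinson type \cite{LR}, and decay in the volume of a cluster has a quantum counterpart \cite{MYLZ}. Analytic continuation of a cluster expansion is used in \cite{WA}. Our planar counterexample was suggested by Bouch's hierarchical lattice trees \cite{Bouch}.

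\paragraph{Contributions.}
Let $\beta\in(1/2,1)$ be arbitrary.
\begin{enumerate}
\item For local analytic fields on a one-dimensional lattice, or with weak coupling on a graph of bounded degree, we prove that the unbiased IS estimator has RMSE at most $C\exp(Cd\eta^r)N^{-\beta}$ for each $0<r<1/\beta$. The unweighted estimator of a spatial average has standard deviation at most $Cd^{-1/2}N^{-\beta}$. Here $C$ is free of $d$ and $n$ (Theorem~\ref{thm:main}).
\item At arbitrary coupling on a graph of bounded degree, the unweighted estimator has a uniform exponent above $1/2$ (Theorem~\ref{thm:strong}). On planar grids, no fixed exponent above $1/2$ holds for all values of the regularity constants, even with exact transport (Theorem~\ref{thm:grid}).
\item Without locality or analyticity, we strengthen the theorem of \cite{CY} for every scrambled net in base two, with a constant explicit in $d$ and free of $n$ (Theorem~\ref{thm:finite}). All our upper bounds allow integrable time singularities and explicit Runge--Kutta methods.
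\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:background} collects the facts we need about scrambling, and Section~\ref{sec:transport} defines the estimators and the nets. Section~\ref{sec:general} derives error bounds from the cluster condition. Section~\ref{sec:verify} verifies that condition for diffusion samplers and states the main theorems. Lower bounds follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

Write $1\!:\!d=\{1,\dots,d\}$, and let $|\cdot|_p$ denote vector norms. For $S\subseteq1\!:\!d$ put
\[
\partial^S=\prod_{j\in S}\partial_j,\qquad \br{z_S}=1+\sum_{j\in S}|z_j|.
\]
Let $\varphi$ be the standard Gaussian density and $G$ the componentwise map $\Phi^{-1}$. For a function $g$ on $\R^d$, the mean $\E g$ and the norms $\|g\|_p$ are taken with respect to $\varphi$. Functions may be complex valued. We write $\Sigma_\rho=\{z\in\mathbb C^d:|\operatorname{Im}z|_\infty<\rho\}$.

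\subsection{Randomized quasi-Monte Carlo}

Let $N=2^m$ with $m\ge1$. Let $u_1,\dots,u_N$ be obtained from a point set by Owen's scrambling in base two, and set
\[
\widehat I_N(g)=\frac1N\sum_{l=1}^Ng(G(u_l)),\qquad
\err(g)=\bigl(\E|\widehat I_N(g)-\E g|^2\bigr)^{1/2}.
\]
For $\bk\in\mathbb N_0^d$ let $L_\bk=\{\nu\in\mathbb N_0^d:\lfloor2^{k_j-1}\rfloor\le\nu_j<2^{k_j}\text{ for all }j\}$. Let $\sigma_\bk^2(g)$ be the sum over $L_\bk$ of the squared moduli of the Walsh coefficients of $g\circ G$. It equals the corresponding sum for the Haar coefficients of level $\bk$.

\begin{theorem}[Scrambled variance; {\cite{Owen97,Owen98}, \cite[Chapter 13]{DP}}]\label{thm:owen}
If $\|g\|_2<\infty$, then $\widehat I_N(g)$ is unbiased and
\begin{equation}\label{eq:variance}
\err(g)^2=\sum_{\bk\ne0}p_\bk\,\sigma_\bk^2(g),
\end{equation}
where $p_\bk\ge0$ depends only on the point set. For a $(t,m,d)$-net, $p_\bk\le3^d2^t/N$, and $p_\bk=0$ when $|\bk|_1\le m-t$. For a digital net, $p_\bk$ is the proportion of $L_\bk$ that lies in the dual net.
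\end{theorem}

If the point set is itself random and independent of the scrambling, \eqref{eq:variance} holds with $p_\bk$ replaced by its mean.

\subsection{Gaussian derivatives and boundary growth}

The next lemma accounts for the singularity of $\Phi^{-1}$. Related estimates appear in \cite{YLiu,POH}. We need a constant that involves only the active coordinates.

\begin{lemma}[Level bound]\label{lem:haar}
Let $g\in C^d$, $\|g\|_2<\infty$, $2<q<\infty$ and $\chi=1-2/q$. If $\bk\neq0$ has support $S$, then
\[
\sigma_\bk^2(g)\le16^{|S|}\,2^{-\chi|\bk|_1}\|\partial^Sg\|_q^2 .
\]
\end{lemma}

\begin{proof}
First let $d=1$ and $\bar u=\min(u,1-u)$. The Haar coefficient of $h=g\circ G$ on a dyadic interval $I$ of length $t=2^{1-k}$ is, up to sign,
\begin{equation}\label{eq:haar}
t^{-1/2}\int_Ih'(u)\dist(u,\partial I)\,du .
\end{equation}
Concavity of $\varphi\circ G$ gives $\varphi(G(u))\ge\bar u/\sqrt2$, and $\dist(u,\partial I)\le\min(t,\bar u)$. By Cauchy--Schwarz, the squared coefficient is at most $2\int_I|g'\circ G|^2\min(1,t/\bar u)^2du$.

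In general, apply this in each coordinate of $S$, use Jensen's inequality in the others, and sum over boxes. This gives
\[
\sigma_\bk^2(g)\le2^{|S|}\int|(\partial^Sg)\circ G|^2\prod_{j\in S}\min(1,2^{1-k_j}/\bar u_j)^2\,du .
\]
The $L^{1/\chi}(0,1)$ norm of $\min(1,t/\bar u)^2$ is at most $(4t)^\chi$. H\"older's inequality finishes the proof.
\end{proof}

\section{Diffusion transport maps and point sets}\label{sec:transport}

\subsection{Discretized transport}

Let $v_\theta$ be the learned probability flow field. Take a grid $T=t_0>\dots>t_n=0$ with $h_k=t_k-t_{k+1}$. A one-step method defines
\[
x^0=z,\qquad x^{k+1}=x^k+b^k(x^k),\qquad \Psi(z)=x^n .
\]
For Euler's method, $b^k=-h_kv_\theta(\cdot,t_k)$. The cube-to-target map is $\Psi\circ G$.

\subsection{The estimators}

Define
\[
w(z)=\frac{\pi(\Psi(z))\det J_\Psi(z)}{\varphi(z)},\qquad
\widehat\mu_N=\widehat I_N\bigl(w\cdot(f\circ\Psi)\bigr),\qquad
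\widehat\mu_N^{\rm tr}=\widehat I_N(f\circ\Psi).
\]
When $\Psi$ is an orientation-preserving diffeomorphism, $\widehat\mu_N$ is the Diffusion-ISRQMC estimator of \cite{CY}. The transport estimator $\widehat\mu_N^{\rm tr}$ is the one used in their high-dimensional experiments, and it is biased in general. Keeping the sign of the determinant makes invertibility unnecessary for $\widehat\mu_N$.

\begin{lemma}[Unbiasedness]\label{lem:unbiased}
If $\Psi\in C^1$, $\Psi-\mathrm{id}$ is bounded and $\|w\cdot(f\circ\Psi)\|_1<\infty$, then $\E\widehat\mu_N=\mu$.
\end{lemma}

\begin{proof}
The linear homotopy from $\Psi$ to the identity is proper, so $\Psi$ has degree one. Hence $\sum_{z\in\Psi^{-1}(x)}\operatorname{sgn}\det J_\Psi(z)=1$ for almost every $x$. The area formula gives $\int(f\pi)(\Psi(z))\det J_\Psi(z)\,dz=\mu$.
\end{proof}

\subsection{Construction of the net}

Identify the field $\F_N$ linearly with $\F_2^m$, and read each element as the first $m$ binary digits of a number in $[0,1)$. Nonzero elements $\xi_1,\dots,\xi_d$ generate the digital net $\{(y\xi_1,\dots,y\xi_d):y\in\F_N\}$. Polynomial lattice point sets with irreducible modulus have this form.

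Given $\beta\in(1/2,1)$, put
\[
q=\frac2{1-\beta},\qquad s_\beta=\sum_{k\ge1}2^{-k(1-\beta)/(2\beta)},\qquad R_0=4s_\beta .
\]
For weights $\gamma_S\ge0$ define, with $S$ denoting the support of $\bk$,
\[
\Theta_j=\sum_{\bk\in\{0,\dots,m\}^d,\ \max S=j}\gamma_S^2\,s_\beta^{-2|S|}\,2^{-\beta|\bk|_1}p_\bk .
\]
This quantity depends only on $\xi_1,\dots,\xi_j$.

\begin{algorithm}[h]
\caption{Randomized component-by-component net}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N=2^m$, exponent $\beta$, weights $(\gamma_S)$
\FOR{$j=1$ to $d$}
\STATE Draw $\xi_j$ uniformly from the $N/2$ nonzero elements of $\F_N$ with smallest $\Theta_j$, breaking ties in a fixed order
\ENDFOR
\STATE \textbf{return} the Owen-scrambled net generated by $\xi_1,\dots,\xi_d$
\end{algorithmic}
\end{algorithm}

We bound each $\Theta_j$ separately. This is what later preserves the factor $d^{-1/2}$ for spatial averages.

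\begin{proposition}[Error of the net]\label{prop:net}
Algorithm~\ref{alg} gives $\err(g)^2\le2\operatorname{Var}(g)/N$ whenever $\|g\|_2<\infty$. If also $g\in C^d$ and $R_0^{|S|}\|\partial^Sg\|_q\le y_{\max S}\,\gamma_S$ for all $S\ne\emptyset$, then
\[
\err(g)^2\le5N^{-2\beta}\sum_{j=1}^dy_j^2W_j^{2\beta},\qquad W_j=\sum_{\max S=j}\gamma_S^{1/\beta}.
\]
\end{proposition}

\begin{proof}
Through the trace form, the lowest $m$ digits of a Walsh index $\nu_j$ correspond linearly and bijectively to an element $\tilde\nu_j\in\F_N$. The index $\nu$ is dual exactly when $\sum_j\tilde\nu_j\xi_j=0$.

If some $k_j>m$, then $\tilde\nu_j$ is uniform on $\F_N$ as $\nu$ ranges over $L_\bk$, independently of the other coordinates. Thus $p_\bk=1/N$. Otherwise let $j=\max S$. Then $\tilde\nu_j\ne0$, so given $\xi_1,\dots,\xi_{j-1}$, at most one $\xi_j$ makes $\nu$ dual. In both cases $\E p_\bk\le2/N$, which proves the first claim.

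Let $\lambda=1/(2\beta)\in(1/2,1)$. Subadditivity of $x\mapsto x^\lambda$ and $|L_\bk|\le2^{|\bk|_1}$ give
\[
\sum_{\xi_j\ne0}\Theta_j^\lambda
\le\sum_{\bk:\,\max S=j}\gamma_S^{1/\beta}s_\beta^{-|S|}2^{-|\bk|_1/2}|L_\bk|^{1-\lambda}\le W_j .
\]
At least $N/2$ candidates have a value no smaller than the chosen one. Hence $\Theta_j\le(2W_j/N)^{2\beta}$. By Lemma~\ref{lem:haar} with $\chi=\beta$, the levels in $\{0,\dots,m\}^d$ contribute at most $\sum_jy_j^2\Theta_j$ to \eqref{eq:variance}.

Over the remaining levels with support $S$, the sum of $2^{-\beta|\bk|_1}$ is at most $|S|N^{-\beta}(2^\beta-1)^{-|S|}\le N^{-\beta}s_\beta^{2|S|}$. These levels therefore contribute at most
\[
N^{-1-\beta}\sum_Sy_{\max S}^2\gamma_S^2\le N^{-2\beta}\sum_jy_j^2W_j^{2\beta}.\qedhere
\]
\end{proof}

\section{Convergence analysis for general local transport maps}\label{sec:general}

\subsection{Assumptions}

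Fix a connected graph on $1\!:\!d$. Let $\Nb(i)$ consist of $i$ and its neighbors, and suppose $|\Nb(i)|\le\Delta$, where $\Delta\ge2$. For $S\neq\emptyset$ let $\ell(S)$ be the least size of a connected set containing $S$. Put
\[
Q=4\Delta^2,\qquad \omega_S=Q^{-\ell(S)} .
\]
A connected set of size $l$ containing $i$ is the range of a walk of $2(l-1)$ steps from $i$, and it has $2^l$ subsets. So at most $(2\Delta^2)^l$ sets $S$ have $\ell(S\cup\{i\})=l$. It follows that
\begin{equation}\label{eq:count}
\sum_{S\subseteq1:d}\omega_{S\cup\{i\}}\le1,\quad
\sum_{S\ni i}\omega_S\le1,\quad
\sum_j\omega_{\{i,j\}}\le1,\quad
\sum_{S\ne\emptyset}\omega_S\le d .
\end{equation}

The Gaussian ANOVA decomposition is $g=\sum_SP_Sg$, where
\begin{equation}\label{eq:anova}
P_Sg(z)=\E_{z'}\sum_{B\subseteq S}(-1)^{|S\setminus B|}g(z_B,z'_{B^c}),\qquad z'\sim\varphi .
\end{equation}
Let $0<\delta\le1$. A family $(g_i)_{i\in1:d}$ satisfies the \emph{cluster condition} $\mathrm{CL}(\delta,K,R)$ if every $P_Sg_i$ extends holomorphically to $\Sigma_\delta$ and
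\[
|P_Sg_i(z)|\le KR^{-\ell(S\cup\{i\})}\br{z_S}\qquad(z\in\Sigma_\delta).
\]

\begin{assumption}[Integrand]\label{as:g}
We have $f\circ\Psi=\sum_ic_ig_i$, where $c\in\R^d$ and $(g_i)$ satisfies $\mathrm{CL}(\delta,K,R)$.
\end{assumption}

\begin{assumption}[Weight]\label{as:w}
We have $w=e^H$ and $\E w=1$. Here $H$ is real and equals $\sum_iH_i$ up to a constant, and $(H_i)$ satisfies $\mathrm{CL}(\delta,K,R)$.
\end{assumption}

We say that the transport has \emph{mismatch at most $\eta$} if
\begin{equation}\label{eq:mismatch}
|\partial_j\log w(z)|\le\eta\Bigl(1+\sum_i\Lambda_{ji}|z_i|\Bigr)\qquad(z\in\R^d,\ j\in1\!:\!d)
\end{equation}
for some nonnegative matrix $\Lambda$ with row sums at most one.

\begin{remark}
The gradient of $\log w$ is the score of the pulled-back target minus the score of the prior. Thus $\eta$ measures training and discretization error together, one coordinate at a time. It involves only a first derivative at real points, and it vanishes for exact transport.
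\end{remark}

In this section $C$ may depend on $\Delta$, $\delta$, $K$ and the exponents in the statement, but not on $d$. It is essential that the thresholds for $R$ do not depend on $K$.

\subsection{Growth analysis of the two factors}

\begin{proposition}[Derivatives of the integrand]\label{prop:g}
Let $M\ge1$ and $1\le p<\infty$. Under Assumption~\ref{as:g} with $R\ge4QM/\delta$,
\[
\|\partial^Sg_i\|_p\le CM^{-\ell(S\cup\{i\})}\qquad(S\subseteq1\!:\!d).
\]
\end{proposition}

\begin{proof}
We have $\partial^Sg_i=\sum_{X\supseteq S}\partial^SP_Xg_i$. Cauchy's estimate with radius $\delta/2$, together with $1+|X|\le2^{|X|}$, gives
\[
\|\partial^SP_Xg_i\|_p\le C\bigl(4/(\delta R)\bigr)^{\ell(X\cup\{i\})}\le CM^{-\ell(S\cup\{i\})}\omega_{X\cup\{i\}}.
\]
Sum over $X$ using \eqref{eq:count}.
\end{proof}

\begin{proposition}[Derivatives of the weight]\label{prop:w}
Let $0<r<1/\beta$ and $1\le p<\infty$. Suppose that \eqref{eq:mismatch} and Assumption~\ref{as:w} hold, with $R$ above a threshold depending only on $\beta,r,\delta,\Delta$. Then
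\[
\|w\|_p\le e^{Cd\eta^r},\qquad
R_0^{|S|}\Bigl\|\frac{\partial^Sw}{w}\Bigr\|_p\le\sum_{\cP\vdash S}\ \prod_{B\in\cP}C_1\eta^{\beta r}\omega_B .
\]
Here $\cP\vdash S$ ranges over the partitions of $S$, and $C_1$ is independent of $d$.
\end{proposition}

\begin{proof}
Write $H^X=P_XH$ for $X\ne\emptyset$, and put $M=4Q^4R_0$.

\emph{Step 1: the ANOVA components are small.}
Fix $j\in X$. Summing the cluster condition over $i$ and using $\sum_i\omega_{\{i,j\}}\le1$ gives
\begin{equation}\label{eq:HX}
|H^X(z)|\le K(Q/R)^{\ell(X)}\br{z_X}\qquad(z\in\Sigma_\delta).
\end{equation}
For real $z$, pair the terms of \eqref{eq:anova} that differ only in coordinate $j$. By \eqref{eq:mismatch}, each difference is at most $\eta(|z_j|+|z_j'|)(\br{z_X}+\sum_i\Lambda_{ji}|z_i'|)$. Therefore
\begin{equation}\label{eq:HXreal}
|H^X(z)|\le2^{|X|}\eta\br{z_X}^2\qquad(z\in\R^d).
\end{equation}
Let $\vartheta=1-\beta r\in(0,1)$. For real $x,y$ with $|y|_\infty\le\delta/2$, apply the three-lines theorem to $\zeta\mapsto e^{-\zeta^2}H^X(x+\zeta y)$ on $0\le\operatorname{Im}\zeta\le1$. Use \eqref{eq:HXreal} on the lower line and \eqref{eq:HX} on the upper one. Since $\br{(x+\zeta y)_X}\le|X|(1+|\zeta|)\br{x_X}$, we get
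\[
|H^X(x+\ii\vartheta y)|\le C|X|^22^{|X|}\eta^{\beta r}(Q/R)^{\vartheta\ell(X)}\br{x_X}^2 .
\]
Cauchy's estimate with radius $\vartheta\delta/2$ costs a further factor $(1+|X|)^2(2/(\vartheta\delta))^{|X|}$. Because $|X|\le\ell(X)$, a sufficiently large $R$ gives
\begin{equation}\label{eq:small}
|\partial^BH^X(z)|\le C\eta^{\beta r}M^{-\ell(X)}\br{z_X}^2\qquad(z\in\R^d,\ B\subseteq X).
\end{equation}

\emph{Step 2: moments of $w$.}
Finner's inequality \cite{Finner} states that, for independent coordinates and nonnegative functions $F_X$ of $z_X$,
\[
\E\prod_XF_X\le\prod_X\bigl(\E F_X^{1/\omega_X}\bigr)^{\omega_X}
\quad\text{if }\sum_{X\ni j}\omega_X\le1\text{ for all }j .
\]
We have $\E H\le0$ by Jensen's inequality, $\E H^X=0$, and $e^t\le1+t+|t|^{1/\beta}e^{|t|}$ for real $t$. Hence
\[
\log\E w^p\le\sum_X\omega_X\log\E e^{pH^X/\omega_X}
\le C\sum_XQ^{\ell(X)}\,\E\bigl[|H^X|^{1/\beta}e^{p|H^X|/\omega_X}\bigr].
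\]
If $R\ge2Q^2$, then \eqref{eq:HX} gives $|H^X|/\omega_X\le K\br{z_X}/|X|$. By convexity, the exponential in the last display has $L^2$ norm bounded independently of $X$. Cauchy--Schwarz, \eqref{eq:small} with $B=\emptyset$, and $|X|^4\le16^{\ell(X)}$ now give
\[
\log\E w^p\le C\eta^r\sum_X(16Q/M)^{\ell(X)}\le Cd\eta^r .
\]

\emph{Step 3: derivatives.}
Fa\`a di Bruno's formula reads
\[
\frac{\partial^Sw}{w}=\sum_{\cP\vdash S}\ \prod_{B\in\cP}\ \sum_{X_B\supseteq B}\partial^BH^{X_B}.
\]
Fix $\cP$ and the sets $X_B$, and put $t_X=\omega_X/|X|$. Since $\br{z_X}\le t_X^{-1}e^{t_X|z_X|_1}$,
\[
\prod_B\br{z_{X_B}}^2\le\Bigl(\prod_Bt_{X_B}^{-2}\Bigr)\exp\Bigl(2\sum_j\tau_j|z_j|\Bigr),
\qquad\tau_j=\sum_{B:\,X_B\ni j}t_{X_B}.
\]
The blocks are disjoint, so a given set $X$ occurs at most $|X|$ times among the $X_B$. Thus $\tau_j\le1$ by \eqref{eq:count}. Also $\sum_j\tau_j\le|\cP|$. By independence and $\E e^{2p\tau_j|z_j|}\le(\E e^{2p|z_j|})^{\tau_j}$, the exponential has $L^p$ norm at most $C^{|\cP|}$. Finally,
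\[
\sum_{X\supseteq B}t_X^{-2}M^{-\ell(X)}\le\sum_{X\supseteq B}(Q^2R_0)^{-\ell(X)}\le R_0^{-|B|}\omega_B .
\]
Together with \eqref{eq:small}, this proves the second bound.
\end{proof}

\subsection{General convergence theorem}

\begin{theorem}[Error bounds from the cluster condition]\label{thm:general}
Let $1/2<\beta<1$ and $0<r<1/\beta$. There is $R_*=R_*(\beta,r,\delta,\Delta)$ such that the following hold for $R\ge R_*$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:g}, Algorithm~\ref{alg} with $\gamma_S=\omega_S$ gives
\[
\err(f\circ\Psi)\le C|c|_2N^{-\beta}.
\]
\item[(b)] If Assumption~\ref{as:w} and \eqref{eq:mismatch} also hold, Algorithm~\ref{alg} with the weights \eqref{eq:weights} gives
\[
\err\bigl(w\cdot(f\circ\Psi)\bigr)\le C|c|_1e^{Cd\eta^r}N^{-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:g} with $M=R_0Q^2$.

(a) For $j\in S$, the number $\ell(S\cup\{i\})$ is at least $\ell(S)$ and at least $\ell(\{i,j\})$. Hence
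\[
R_0^{|S|}\|\partial^S(f\circ\Psi)\|_q\le y_j\omega_S,\qquad y_j=C\sum_i|c_i|\omega_{\{i,j\}}.
\]
By \eqref{eq:count}, $W_j\le1$, and Schur's test gives $|y|_2\le C|c|_2$. Now use Proposition~\ref{prop:net}.

(b) Define
\begin{equation}\label{eq:weights}
\gamma_S=\sum_i|c_i|\gamma_{i,S},\qquad
\gamma_{i,S}=\sum_{S_0\subseteq S}\omega_{S_0\cup\{i\}}\sum_{\cP\vdash S\setminus S_0}\ \prod_{B\in\cP}C_1\eta^{\beta r}\omega_B .
\end{equation}
The product rule, H\"older's inequality and Propositions~\ref{prop:g} and~\ref{prop:w} with $p=3q$ give
\[
R_0^{|S|}\bigl\|\partial^S\bigl(w\cdot(f\circ\Psi)\bigr)\bigr\|_q\le Ce^{Cd\eta^r}\gamma_S .
\]
For every set $Y$ we have $\sum_{\cP\vdash Y}\prod_B\omega_B\le1$. This follows by induction from \eqref{eq:count}, by first choosing the block that contains $\min Y$. So for fixed $i$ and $S$, the numbers $\omega_{S_0\cup\{i\}}\prod_B\omega_B$ have total mass at most one. Jensen's inequality gives
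\[
\gamma_{i,S}^{1/\beta}\le\sum_{S_0\subseteq S}\omega_{S_0\cup\{i\}}\sum_{\cP\vdash S\setminus S_0}\ \prod_{B\in\cP}C\eta^r\omega_B .
\]
Summing over $S$ and dropping the disjointness constraints yields
\[
\sum_S\gamma_{i,S}^{1/\beta}\le\prod_{B\ne\emptyset}(1+C\eta^r\omega_B)\le e^{Cd\eta^r}.
\]
By Minkowski's inequality, $(\sum_jW_j)^\beta\le|c|_1e^{Cd\eta^r}$. Since $\sum_jW_j^{2\beta}\le(\sum_jW_j)^{2\beta}$, Proposition~\ref{prop:net} completes the proof.
\end{proof}

\begin{remark}[Most nets work for the IS estimator]
We do not analyze the cost of the search in Algorithm~\ref{alg}. For part (b) the search can be omitted. If the $\xi_j$ are independent uniform nonzero elements, the proof of Proposition~\ref{prop:net} gives $\E\sum_j\Theta_j^{1/(2\beta)}\le(2/N)\sum_jW_j$. By Markov's inequality, all but a fraction $\epsilon$ of generating vectors satisfy (b) after scrambling, with an extra factor $\epsilon^{-\beta}$. Drawing such a vector requires no knowledge of $\eta$ or of the weights.
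\end{remark}

\section{Cluster condition verification for diffusion transport maps}\label{sec:verify}

\subsection{Setup and assumptions}

\begin{assumption}[Local vector field]\label{as:field}
The increments have the form
\[
b_i^k(x)=b_i^{k,0}(x_i)+\kappa\,b_i^{k,1}(x_{\Nb(i)}),\qquad\kappa\in[0,1].
\]
The functions $b_i^{k,0}$ and $b_i^{k,1}$ are holomorphic on $\Sigma_\rho$, real on $\R^d$, and bounded by $a_k$ on $\Sigma_\rho$. Moreover $\sum_ka_k\le A$.
\end{assumption}

\begin{assumption}[Local integrand and target]\label{as:target}
We have $f=\sum_ic_if_i$ with $c\in\R^d$, and $\pi\propto\varphi\exp(-\sum_iU_i)$. The functions $f_i$ and $U_i$ depend only on $x_{\Nb(i)}$, are holomorphic on $\Sigma_\rho$ and real on $\R^d$, and are bounded by $K_0\br{x_{\Nb(i)}}$ on $\Sigma_\rho$.
\end{assumption}

We call $\kappa$ the coupling. A spatial average has $c_i=1/d$, so $|c|_1=1$ and $|c|_2=d^{-1/2}$. The graph is \emph{one-dimensional} if every ball of integer radius $l\ge1$ has at most $\Delta l$ vertices. This covers sequences with a fixed number of channels and a fixed receptive field.

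Assumption~\ref{as:field} with $\kappa=1$ covers convolutional networks of fixed architecture with bounded weights, a $\tanh$ output, and activations such as $\tanh$, softplus, SiLU or GELU. These activations have bounded derivatives on a strip, so each layer maps a thin strip into a thin strip. The constants do not depend on the size of the input.

\begin{remark}[Time singularities and higher-order integrators]\label{rem:rk}
Suppose $v_\theta(\cdot,t)$ has the form in Assumption~\ref{as:field} with bound $a(t)$. Euler's method has $a_k=h_ka(t_k)$. If $a$ is nonincreasing, then $A=\int_0^Ta$ works for every grid. In particular, $a(t)=t^{-1/2}$ is allowed.

For an explicit Runge--Kutta method, let $a_k$ be $h_k$ times the largest value of $a$ at the stage times, multiplied by a sufficiently large constant depending on the tableau. If $a_k\le\rho/4$, induction over the stages shows that the increment is holomorphic and bounded by $a_k$ for $x\in\Sigma_{\rho/2}$ and complex coupling of modulus at most $2$. Its value at coupling zero serves as $b^{k,0}$, and Schwarz's lemma bounds the remainder by $\kappa a_k$. So Assumption~\ref{as:field} holds with $A=\sum_ka_k$ and strip width $\rho/2$, once we join vertices whose distance is at most the number of stages. This operation preserves one-dimensionality, with a larger $\Delta$.
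\end{remark}

\subsection{Auxiliary bounds for the complex flow}

Let $\Psi^s$ be the flow with $\kappa$ replaced by $s\in\mathbb C$. Let $B_k$ be the Jacobian of its $k$th increment, evaluated at $x^k$. Put
\[
\delta=\min\Bigl\{\frac12,\frac{\rho e^{-6A/\rho}}{4(1+A)}\Bigr\},\qquad
\Omega=\{s\in\mathbb C:\dist(s,[0,1])<\delta\},\qquad\epsilon_k=\frac{6a_k}\rho .
\]

\begin{lemma}[Complex flow]\label{lem:flow}
For $s\in\Omega$ and $z\in\Sigma_\delta$, all iterates lie in $\Sigma_{\rho/2}$ and satisfy $|x^k-z|_\infty\le3A$. The absolute row sums of $B_k$ are at most $\epsilon_k$.
\end{lemma}

\begin{proof}
Let $b$ be $b_i^{k,0}$ or $b_i^{k,1}$. Cauchy's estimate along complex lines gives $|\nabla b|_1\le2a_k/\rho$ on $\Sigma_{\rho/2}$. Since $b$ is real on $\R^d$, it follows that $|\operatorname{Im}b(x)|\le(2a_k/\rho)|\operatorname{Im}x|_\infty$ there. As $|s|\le2$, the numbers $y_k=|\operatorname{Im}x^k|_\infty$ satisfy
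\[
y_{k+1}\le(1+\epsilon_k)y_k+\delta a_k\quad\text{whenever }y_k<\rho/2 .
\]
Induction gives $y_k\le\delta(1+A)e^{6A/\rho}\le\rho/4$. The other claims follow from the bounds on $b$ and $\nabla b$.
\end{proof}

Define $g_i^s=f_i\circ\Psi^s$. When $\max_k\epsilon_k\le1/2$, define also
\[
H_i^s(z)=\frac{z_i^2-\Psi_i^s(z)^2}2-U_i(\Psi^s(z))+\sum_k\sum_{l\ge1}\frac{(-1)^{l-1}}l[B_k^l]_{ii}.
\]
In that case each real step is the identity plus a contraction, so $\Psi$ is a diffeomorphism. Expanding $\log\det(I+B_k)$ as a trace shows that $w>0$, $\E w=1$, and $\log w=\sum_iH_i^\kappa$ up to a constant.

By Lemma~\ref{lem:flow}, both families are holomorphic on $\Omega\times\Sigma_\delta$ and bounded by $C\br{z_{\Nb(i)}}$. Let $F_i^s$ denote either family. Formula \eqref{eq:anova} shows that $P_SF_i^s$ is holomorphic on the same set, with
\begin{equation}\label{eq:crude}
|P_SF_i^s(z)|\le C2^{|S|}\br{z_S}.
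\end{equation}

\subsection{Verification on one-dimensional graphs}

\begin{theorem}[Cluster decay at arbitrary coupling]\label{thm:chain}
Suppose that Assumptions~\ref{as:field} and~\ref{as:target} hold on a one-dimensional graph. For every $R\ge1$ there is $K=K(R,\Delta,\rho,A,K_0)$ such that $(g_i^\kappa)$ satisfies $\mathrm{CL}(\delta,K,R)$. So does $(H_i^\kappa)$ if $\max_k\epsilon_k\le(2R)^{-\Delta}/2$.
\end{theorem}

\begin{proof}
Put $M=(2R)^\Delta$, and allow constants to depend on $M$. Let $z,\tilde z\in\Sigma_\delta$ differ only in coordinate $j$. We claim that
\begin{equation}\label{eq:LR}
|F_i^\kappa(z)-F_i^\kappa(\tilde z)|\le CM^{-\dist(i,j)}\br{z_{\Nb(i)}}\qquad\text{if }\dist(i,j)\ge2 .
\end{equation}
Set $D_k=\max_iM^{\dist(i,j)}\min(1,|x_i^k-\tilde x_i^k|)$, so that $D_0\le1$. Suppose $\phi$ depends only on $x_{\Nb(i)}$, and is holomorphic and bounded by $a$ on $\Sigma_{3\rho/4}$. Its bound and Cauchy's estimate together give
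\begin{equation}\label{eq:lip}
|\phi(x^k)-\phi(\tilde x^k)|\le CaD_kM^{-\dist(i,j)} .
\end{equation}
Applied to the increments, this yields $D_{k+1}\le(1+Ca_k)D_k$. Hence $D_k\le e^{CA}$ for all $k$.

If $\dist(i,j)\ge2$, the coordinates of $x^n$ and $\tilde x^n$ in $\Nb(i)$ are within $3A$ of those of $z$. They therefore differ by at most $CM^{-\dist(i,j)}$. On the segment between them, the gradients of $f_i$, $U_i$ and $x_i^2$ have $\ell^1$ norm at most $C\br{z_{\Nb(i)}}$. This proves \eqref{eq:LR} for $g_i^\kappa$ and for the first two terms of $H_i^\kappa$.

For the last term, apply \eqref{eq:lip} to the first derivatives of the increments. Row $i'$ of $B_k-\tilde B_k$ then has absolute sum at most $Ca_kM^{-\dist(i',j)}$. We have
\[
B_k^l-\tilde B_k^l=\sum_{t=0}^{l-1}B_k^t(B_k-\tilde B_k)\tilde B_k^{l-1-t},
\]
and $[B_k^t]_{ii'}=0$ when $\dist(i,i')>t$. Consequently
\[
|[B_k^l-\tilde B_k^l]_{ii}|\le C\,l\,a_k(M\epsilon_k)^{l-1}M^{-\dist(i,j)} .
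\]
Divide by $l$ and sum over $l$ and $k$, using $M\epsilon_k\le1/2$. This proves \eqref{eq:LR}.

If $S\subseteq\Nb(i)$, then $\ell(S\cup\{i\})\le\Delta$ and \eqref{eq:crude} gives the cluster bound. Otherwise let $j\in S$ be farthest from $i$, at distance $l\ge2$. One-dimensionality gives $|S|\le\ell(S\cup\{i\})\le\Delta l$. Pair the terms of \eqref{eq:anova} in coordinate $j$ and apply \eqref{eq:LR}:
\[
|P_SF_i^\kappa(z)|\le C2^{|S|}(2R)^{-\Delta l}\br{z_S}\le CR^{-\ell(S\cup\{i\})}\br{z_S}.\qedhere
\]
\end{proof}

\subsection{Verification at weak coupling}

\begin{theorem}[Cluster decay on any graph]\label{thm:weak}
Suppose that Assumptions~\ref{as:field} and~\ref{as:target} hold. For every $R\ge1$ there is $K=K(R,\Delta,\rho,A,K_0)$ such that $(g_i^s)$ satisfies $\mathrm{CL}(\delta,K,R)$ for all complex $s$ with $|s|\le\delta(2R)^{-\Delta}$. So does $(H_i^s)$ if $\max_k\epsilon_k\le1/2$.
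\end{theorem}

\begin{proof}
Call a function of $(s,z)$ \emph{rooted at $i$} if, for every $\nu\ge0$, its Taylor coefficient of $s^\nu$ at zero is a finite sum of terms of the following kind. Each term depends only on the variables in a connected set that contains $i$ and has at most $1+\nu\Delta$ elements. There are two closure rules.
\begin{enumerate}
\item[(i)] A holomorphic function of quantities rooted at $i$ is rooted at $i$.
\item[(ii)] If $F$ is a holomorphic function of quantities rooted at vertices of $\Nb(i)$, then $sF$ is rooted at $i$.
\end{enumerate}
To see this, expand the composition in $s$. A term of order $\nu$ is a function of the root variables times a product of coefficients whose orders sum to $\nu$. It involves at most $\nu\Delta$ further vertices, all connected to the roots. In case (ii), the extra power of $s$ pays for $\Nb(i)$.

By induction on $k$, the coordinate $x_i^k$ is rooted at $i$. By induction on $l$, so is
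\[
[B_k^l]_{ij}=(b_i^{k,0})'(x_i^k)\,[B_k^{l-1}]_{ij}+s\sum_{i'\in\Nb(i)}\partial_{i'}b_i^{k,1}(x^k)\,[B_k^{l-1}]_{i'j}.
\]
Thus $sg_i^s$ is rooted at $i$, and so is every term of the locally uniformly convergent series for $sH_i^s$.

The alternating sum in \eqref{eq:anova} annihilates any function that omits a variable of $S$. Hence $s\mapsto P_SF_i^s(z)$ vanishes at zero to order at least $\ell/\Delta-2$, where $\ell=\ell(S\cup\{i\})$. Schwarz's lemma on $|s|<\delta$ and \eqref{eq:crude} give
\[
|P_SF_i^s(z)|\le C2^{|S|}(2R)^{2\Delta-\ell}\br{z_S}\le C(2R)^{2\Delta}R^{-\ell}\br{z_S}
\]
for $|s|\le\delta(2R)^{-\Delta}$.
\end{proof}

\subsection{Combining the estimates}

\begin{theorem}[Uniform Diffusion-ISRQMC rate]\label{thm:main}
Let $1/2<\beta<1$ and $0<r<1/\beta$. There are positive constants $C,\kappa_0,a_*$, depending only on $\beta,r,\Delta,\rho,A,K_0$, with the following property. Suppose that Assumptions~\ref{as:field} and~\ref{as:target} hold, and that the graph is one-dimensional or $\kappa\le\kappa_0$. Then for every $d$, every $n$ and every $N=2^m$:
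\begin{enumerate}
\item[(a)] If $\max_ka_k\le a_*$ and the mismatch is at most $\eta$, Algorithm~\ref{alg} with the weights \eqref{eq:weights} gives $\E\widehat\mu_N=\mu$ and
\[
\bigl(\E|\widehat\mu_N-\mu|^2\bigr)^{1/2}\le C|c|_1\exp(Cd\eta^r)\,N^{-\beta}.
\]
\item[(b)] Algorithm~\ref{alg} with $\gamma_S=\omega_S$ gives
\[
\operatorname{Var}(\widehat\mu_N^{\rm tr})^{1/2}\le C|c|_2\,N^{-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\delta$ as in Lemma~\ref{lem:flow} and $R=R_*$ from Theorem~\ref{thm:general}. Put $\kappa_0=\delta(2R)^{-\Delta}$ and $a_*=\rho(2R)^{-\Delta}/12$. Theorem~\ref{thm:chain} or Theorem~\ref{thm:weak} verifies Assumption~\ref{as:g}, and in case (a) also Assumption~\ref{as:w}. Apply Theorem~\ref{thm:general} and Lemma~\ref{lem:unbiased}.
\end{proof}

The choice $r=1$ is always allowed, so the IS bound is dimension-free when $\eta=O(1/d)$. Part (b) needs no condition on the mismatch, and its net does not depend on the trained network.

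\begin{theorem}[Arbitrary coupling on any graph]\label{thm:strong}
Under Assumptions~\ref{as:field} and~\ref{as:target} there are $\varepsilon_0>0$ and $C$, depending only on $\Delta,\rho,A,K_0$, such that Algorithm~\ref{alg} with $\beta=3/4$ and $\gamma_S=\omega_S$ gives
\[
\operatorname{Var}(\widehat\mu_N^{\rm tr})^{1/2}\le C|c|_2\,N^{-1/2-\varepsilon_0}.
\]
\end{theorem}

\begin{proof}
Put $g^s=f\circ\Psi^s$. The random variable $\widehat I_N(g^s)-\E g^s$ is an $L^2$-valued holomorphic function of $s\in\Omega$. So $\log\err(g^s)$ is subharmonic or identically $-\infty$.

The absolute row and column sums of $B_k$ are at most $\Delta\epsilon_k$. Hence $J_{\Psi^s}$ has Euclidean operator norm at most $e^{6\Delta A/\rho}$. Cauchy's estimate gives $\|(\partial_jf)\circ\Psi^s\|_2\le C\sum_{i\in\Nb(j)}|c_i|$. By the Gaussian Poincar\'e inequality and the first claim of Proposition~\ref{prop:net},
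\[
\err(g^s)\le C|c|_2N^{-1/2}\qquad(s\in\Omega).
\]
Theorems~\ref{thm:weak} and~\ref{thm:general}(a) give $\err(g^s)\le C|c|_2N^{-3/4}$ on a disc $|s|\le\kappa_0<\delta$. This settles the case $\kappa\le\kappa_0$.

In $\Omega\setminus\{|s|\le\kappa_0\}$, the harmonic measure of the circle $|s|=\kappa_0$ has a positive lower bound $\vartheta$ on $(\kappa_0,1]$. The two-constants theorem gives the claim with $\varepsilon_0=\vartheta/4$.
\end{proof}

The last result of this section uses neither locality nor analyticity.

\begin{theorem}[Finite smoothness]\label{thm:finite}
Suppose that $b^k\in C^{d+1}$, $f\pi\in C^d$, and for all $x\in\R^d$ and all $i,k$,
\[
\sum_{|\lambda|\le d+1}\frac{\rho^{|\lambda|}}{\lambda!}|\partial^\lambda b_i^k(x)|\le a_k,\qquad
\sum_{|\lambda|\le d}\frac{\rho^{|\lambda|}}{\lambda!}|\partial^\lambda(f\pi)(x)|\le Ke^{-\alpha|x|_2^2},
\]
where $\sum_ka_k\le A$. Let $1/2<\beta<\min(1,2\alpha)$. For every scrambled $(t,m,d)$-net in base two, $\widehat\mu_N$ is unbiased and has RMSE at most
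\[
KC^d(2^t/N)^\beta,\qquad C=C(\alpha,\beta,\rho,A).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}[Comparison with Chen and Yu]
The hypotheses of \cite[Theorem 5.7]{CY}, with the reference distribution $\Phi$ used in their verification, imply those above with $\rho=1$, with $A$ independent of $n$, and with any tail exponent smaller than their $\alpha$. For $\alpha\ge1/2$ we recover their rate, now uniformly in $n$.

Their argument implicitly needs $\alpha>1/2$: their Assumption~4.3 requires $C_5>1/\alpha$, while Gaussian quantiles force $C_5\le2$. Some restriction is necessary. For $v_\theta=0$, $f=1$ and a centered Gaussian target of variance $2$, the estimator has infinite variance.
\end{remark}

\section{Examples and lower bounds}\label{sec:examples}

The results of this section hold for every Owen-scrambled set of $N=2^m$ points, whether the underlying set is deterministic or random.

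\subsection{Gaussian targets}

\begin{proposition}\label{prop:gauss}
Let $\Psi=\mathrm{id}$.
\begin{enumerate}
\item[(a)] If $\pi=\varphi$ and $f=\sum_ic_ix_i$, both estimators have RMSE at least $|c|_2/(CN\sqrt{\log N})$, with $C$ absolute.
\item[(b)] If $\pi(x)=\varphi(x-\eta\mathbf 1)$ and $f=1$, then \eqref{eq:mismatch} holds and $\E|\widehat\mu_N-\mu|^2\ge e^{d\eta^2}/N-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:variance} it suffices to treat $d=1$ and $f(x)=x$. Formula \eqref{eq:haar} on the first dyadic interval, together with $\varphi(G(t))\le Ct\sqrt{\log(1/t)}$ for $t\le1/2$, gives $\sigma_k^2\ge2^{-k}/(Ck)$. Let $n_I$ count the points in a dyadic interval $I$ of length $1/(2N)$. Parseval's identity for the first $2N$ Walsh functions gives
\[
\sum_{k=1}^{m+1}2^{k-1}p_k=2N\,\E\sum_I(n_I/N)^2-1\ge1 .
\]
Thus $\err(f)^2\ge\min_{k\le m+1}2^{1-k}\sigma_k^2\ge1/(CN^2\log N)$.

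(b) The weights are positive, so $\E\widehat\mu_N^2\ge\E w^2/N=e^{d\eta^2}/N$.
\end{proof}

Part (a) shows that the exponent in Theorem~\ref{thm:main} cannot exceed one, and that the factor $|c|_2$ is correct. Part (b) shows that a factor $\exp(Cd\eta^r)$ with $r\le2$ is unavoidable for IS. Our range $r<1/\beta$ approaches this limit as $\beta\downarrow1/2$.

\subsection{A planar obstruction}

Theorem~\ref{thm:main} fails if both one-dimensionality and weak coupling are dropped.

\begin{theorem}[No uniform fast rate on planar grids]\label{thm:grid}
For every $\varepsilon>0$ there is $\rho>0$ such that the following holds for all sufficiently large $N$. There is a square nearest-neighbor grid with $d=O(\log N)$ vertices on which, for every scrambled point set, some problem has
\[
w\equiv1,\qquad\bigl(\E|\widehat\mu_N-\mu|^2\bigr)^{1/2}\ge\tfrac12(2N)^{-1/2-\varepsilon}.
\]
This problem satisfies Assumptions~\ref{as:field} and~\ref{as:target} with $\Delta=5$, $A=\kappa=1$, $K_0=2$ and $|c|_1=|c|_2=1$. Its steps can be taken arbitrarily small.
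\end{theorem}

\begin{proof}
Fix an integer $J\ge132/\varepsilon$, and put $M=2^{J+1}$ and $\rho=1/(2M)$. For $m\ge J$, let $L\ge1$ be least with $J4^L\ge m+1$. Then $4^L\le4(m+1)/J$. We use the grid $\{1,\dots,2^{L+1}-1\}^2$.

\emph{Step 1: the tree.}
Call a vertex a center of level $l$ if both its coordinates are odd multiples of $2^l$. Join each center $y$ of level $l\ge1$ to the four centers $y+2^{l-1}(\pm1,\pm1)$ by a letter H whose horizontal bar passes through $y$. The union is the standard H-tree. Its root is $o=(2^L,2^L)$, it has $4^L$ leaves, and every vertex has at most two children.

Let $h(i)$ be the distance from $i$ down to the leaves. There are $4^{L-l}$ letters of level $l$. Apart from its four tips, each has at most $3\cdot2^l$ vertices, all with $h(i)<2^{l+1}$. Therefore
\begin{equation}\label{eq:tree}
\sum_{i\text{ internal}}\log_2\bigl(32h(i)^2\bigr)\le3\cdot4^L\sum_{l\ge1}2^{-l}(2l+7)=33\cdot4^L .
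\end{equation}

\emph{Step 2: the sampler.}
Give each leaf a frequency $\lambda_j\in[-M,M]$. Give each internal vertex the frequency $\lambda_i=1$, a phase $\phi_i$, and the amplitude $\theta_i=1/(4h(i)^2)$. At stage $k\ge1$, update the vertices with $h(i)=k$ by
\[
x_i\leftarrow x_i+V_i(x),\qquad V_i(x)=\theta_i\sin\Bigl(\phi_i+\sum_{j\text{ child of }i}\lambda_jx_j\Bigr).
\]
On $\Sigma_\rho$ these increments are bounded by $a_k=1/(2k^2)$, and $\sum_ka_k<1$. Splitting a stage into equal substeps leaves $\Psi$ unchanged.

Set $V_i=0$ at all other vertices. Then $\Psi^{-1}(x)=x-V(x)$ and $\det J_\Psi=1$. Let $\pi$ be the law of $\Psi(z)$. Then $w\equiv1$, and Assumption~\ref{as:target} holds for $\pi$ with $U_i=V_i^2/2-x_iV_i$.

\emph{Step 3: extracting one frequency.}
Recall that
\[
\frac1{2\pi}\int_0^{2\pi}e^{\ii\theta\sin(\phi+y)}e^{-\ii\phi}\,d\phi=J_1(\theta)e^{\ii y},
\]
where the Bessel function satisfies $J_1(\theta)\ge\theta/4$ on $[0,1]$. Multiply $e^{\ii\Psi_o(z)}$ by $\prod_ie^{-\ii\phi_i}$, and average over the phases one at a time, from the root downwards. The result is
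\[
\prod_{i\text{ internal}}\bigl(J_1(\theta_i)e^{\ii z_i}\bigr)\cdot E_\lambda(z),
\qquad E_\lambda(z)=\exp\Bigl(\ii\sum_{j\text{ leaf}}\lambda_jz_j\Bigr).
\]
The functional $\err$ is a seminorm. Integrating out the internal variables only deletes terms from \eqref{eq:variance}, and each such variable contributes the factor $\E e^{\ii z_i}=e^{-1/2}$. Since $e^{-1/2}J_1(\theta_i)\ge1/(32h(i)^2)$, the bound \eqref{eq:tree} shows that for some choice of phases,
\[
\err(e^{\ii\Psi_o})\ge2^{-33\cdot4^L}\err(E_\lambda)\ge(2N)^{-132/J}\err(E_\lambda).
\]

\emph{Step 4: choosing the frequency.}
Draw the leaf frequencies independently from the density $M^{-1}(1-|\lambda|/M)_+$. Its Fourier transform is nonnegative. Keeping only the diagonal terms, we see that the average of $|\widehat I_N(E_\lambda)|^2$ over $\lambda$ is at least $1/N$, for any points. The average of $|\E E_\lambda|^2=\prod_{j\text{ leaf}}e^{-\lambda_j^2}$ is at most $(2/M)^{4^L}\le1/(2N)$. So some $\lambda$ has $\err(E_\lambda)^2\ge1/(2N)$.

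With this $\lambda$ and the corresponding phases, one of $f=\cos x_o$ and $f=\sin x_o$ satisfies the claimed bound.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The step count can be removed from the Diffusion-ISRQMC bound under the original smoothness hypotheses. For local analytic fields that are one-dimensional or weakly coupled, the dimension enters only through $d\eta^r$, and it does not enter the constant for the transport estimator. On planar grids at strong coupling, the transport estimator retains a uniform polynomial gain over MC, but that gain can be arbitrarily small.

The dimension-free bounds use the nets of Section~\ref{sec:transport}, and we do not know whether Sobol' points satisfy them. It also remains to find the best power of $\eta$ for each $\beta$, to extend Theorem~\ref{thm:strong} to the weighted estimator, and to treat adaptive solvers.

\appendix
\section{Proof of the Finite-Smoothness Result}\label{app}

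\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put
\[
\|g\|_{z,\varrho,l}=\sum_{|\lambda|\le l}\frac{\varrho^{|\lambda|}}{\lambda!}|\partial^\lambda g(z)|,
\]
and let $[g]_{z,\varrho,l}$ be the same sum without the term $\lambda=0$. Multiplying Taylor polynomials shows that $\|\cdot\|_{z,\varrho,l}$ is submultiplicative. Substituting one Taylor polynomial into another shows that
\begin{equation}\label{eq:jet}
[g\circ Y]_{z,\varrho,l}\le\frac{\varrho'}\rho[g]_{Y(z),\rho,l}
\qquad\text{if }\varrho':=\max_i[Y_i]_{z,\varrho,l}\le\rho .
\end{equation}

\paragraph{Step 1: the flow.}
Let $\varrho_0=\rho e^{-A/\rho}$ and $\varrho_k=\max_i[x_i^k]_{z,\varrho_0,d+1}$. By \eqref{eq:jet}, $\varrho_{k+1}\le(1+a_k/\rho)\varrho_k$ as long as $\varrho_k\le\rho$. Induction gives $\varrho_n\le\rho$.

\paragraph{Step 2: the determinant.}
Since $l2^{1-l}\le1$ for integers $l\ge1$,
\[
\sum_j\|\partial_j\Psi_i\|_{z,\varrho_0/2,d}
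=\sum_{1\le|\lambda|\le d+1}|\lambda|\Bigl(\frac{\varrho_0}2\Bigr)^{|\lambda|-1}\frac{|\partial^\lambda\Psi_i(z)|}{\lambda!}
\le\frac{\varrho_n}{\varrho_0}\le e^{A/\rho}.
\]
Expand the determinant and bound it by the product of these row sums. This gives $\|\det J_\Psi\|_{z,\varrho_0/2,d}\le e^{dA/\rho}$.

\paragraph{Step 3: the integrand.}
By \eqref{eq:jet}, $\|(f\pi)\circ\Psi\|_{z,\varrho_0/2,d}\le Ke^{-\alpha|\Psi(z)|_2^2}$. Also $|\Psi(z)-z|_\infty\le A$ and $\partial^S(1/\varphi)=\varphi^{-1}\prod_{j\in S}z_j$. For $g=w\cdot(f\circ\Psi)$ and every $S$, the product rule gives
\[
|\partial^Sg(z)|\le KC^d\prod_{j=1}^d(1+|z_j|)\exp\bigl((\tfrac12-\alpha)z_j^2+2\alpha A|z_j|\bigr).
\]
Choose $p<\infty$ with $\beta<1-1/p<2\alpha$. Then $p(1-2\alpha)<1$, so $\|\partial^Sg\|_p\le KC^d$. Lemma~\ref{lem:unbiased} gives unbiasedness.

\paragraph{Step 4: the variance.}
Let $\chi=1-2/p>2\beta-1$. Theorem~\ref{thm:owen} and Lemma~\ref{lem:haar} give
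\[
\err(g)^2\le K^2C^d\,\frac{2^t}N\sum_{|\bk|_1>m-t}2^{-\chi|\bk|_1}
\le K^2C^d\Bigl(\frac{2^t}N\Bigr)^{2\beta}\bigl(1-2^{2\beta-1-\chi}\bigr)^{-d}.\qedhere
\]
\end{proof}

Applying \eqref{eq:jet} stage by stage shows that sufficiently small explicit Runge--Kutta steps inherit the hypothesis of Theorem~\ref{thm:finite} from the vector field, with radius $\rho/2$ and with $a_k$ as in Remark~\ref{rem:rk}.

\end{document}
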